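# On Exact Neighborhoods and Inexact Followers in Bilevel Mixed-Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neighborhood is exact if its local optima are global for every nonnegative cost vector. In single-level 0-1 optimization, exactness turns approximate local search into a global approximation scheme. Clemente and Prokopyev asked whether this remains true for bilevel programs whose follower's problem is solved only within a relative error $\delta$. We show that it does not, and we determine the accuracy required. We consider $n$ binary leader's variables and nonnegative costs, with the leader's cost on the follower's variables proportional to the follower's objective. If $\delta=O(1/n)$ and an exact neighborhood can be listed in polynomial time, then a modified local search attains the global ratio $(1+\varepsilon)/(1-\delta)$ with polynomially many calls to the follower, for every fixed $\varepsilon$. If $n\delta\to\infty$, then, under the randomized exponential time hypothesis, no polynomial-time algorithm attains even the ratio $2^n$. This holds for zero-sum instances with an exact 2-flip neighborhood and a polynomial-time $\delta$-approximate follower. When the follower is an oracle, we prove an unconditional lower bound that matches the exponent of our algorithm up to a constant factor. These lower bounds use one continuous follower's variable. For pure binary followers and a larger exact neighborhood of polynomial size, we rule out the ratio $2^n$ at $\delta=n^{-1+\eta}$, for every fixed $\eta\in(0,1)$, unless NP = RP.

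**Keywords:** bilevel optimization, local search, exact neighborhoods, hardness of approximation

## 1 Introduction

In a bilevel program, a *leader* commits to a decision, and a *follower* responds by solving an optimization problem that depends on it. The response enters the leader's objective, so even evaluating a single decision may be NP-hard. Clemente and Prokopyev (2026) therefore proposed running local search with an *inexact follower*, that is, an algorithm $\mathcal A$ that solves the lower level within a relative error $\delta$. Their method, $(\varepsilon,\mathcal A)$-LSA, has local optimality guarantees. We study how far such guarantees can be made global.

We use their model:

$$[\mathbf{BP}]:\qquad z^*:=\min_{\mathbf x\in\mathcal X}\ z(\mathbf x),\qquad z(\mathbf x):=\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y^*(\mathbf x),\qquad \mathbf y^*(\mathbf x)\in\operatorname*{argmax}_{\mathbf y\in\mathcal Y(\mathbf x)}\mathbf c^\top\mathbf y,$$

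where

$$\mathcal X:=\{\mathbf x\in\{0,1\}^n:\mathbf H\mathbf x\le\mathbf h\},\qquad \mathcal Y(\mathbf x):=\{\mathbf y\in\{0,1\}^{m_1}\times\mathbb R_+^{m_2}:\mathbf F\mathbf y+\mathbf L\mathbf x\le\mathbf f\}.$$

The data are rational, and the follower breaks ties in the leader's favor. We identify $\mathbf x$ with its support and write $|\mathbf x|$ for its size. The integer $h\in\{1,\dots,n\}$ is a known upper bound on $|\mathbf x|$ over $\mathcal X$, such as an interdiction budget. A decision is *$\rho$-approximate* if $z(\mathbf x)\le\rho z^*$.

**Exact neighborhoods and global optimality.** Orlin et al. (2004) showed that their single-level $\varepsilon$-local search returns a $(1+\varepsilon)$-approximate solution whenever the neighborhood is exact. Clemente and Prokopyev (2026, Appendix D.5) state a bilevel analogue for a follower that is solved to optimality. They leave the case of an inexact follower open.

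Their Proposition 1 suggests a target. When $\mathbf d$ is a positive multiple of $\mathbf c$, it shows that their output is within a factor $(1+\varepsilon)/(1-\delta)$ of every *neighbor*. One might expect exactness to give the same factor against every *feasible decision*.

**Main contributions.** We show that this depends on the product $n\delta$.

(i) **We answer the question negatively and give a replacement algorithm.** For every $\delta\in(0,1)$, the output of $(\varepsilon,\mathcal A)$-LSA can be arbitrarily far from optimal despite an exact neighborhood. For $\delta\le 1/2$, a cardinality penalty and a lookahead of $O(1+\delta h/\varepsilon)$ steps yield the global ratio $(1+\varepsilon)/(1-\delta)$.

(ii) **We prove that error of order $1/n$ is the limit for polynomial time.** For exact 2-flip neighborhoods, the cost of our lookahead is unavoidable in the oracle model, up to a constant factor in the exponent. For explicit instances and any $\delta=\omega(1/n)$, even the ratio $2^n$ is out of reach under the randomized exponential time hypothesis (rETH). The latter result applies to algorithms that read all of the follower's constraints.

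(iii) **We show that the exponent persists for binary followers and costs of arbitrary sign.** For every fixed $\eta\in(0,1)$, error $n^{-1+\eta}$ rules out the ratio $2^n$ unless NP = RP, for a suitable neighborhood of polynomial size. For 2-flips under a budget $h$, the same holds at error $h^{-1+\eta}$, even when $z$ is affine.

**Our technical assumptions.** Throughout, we assume:

- **A1:** $\mathcal X\neq\varnothing$, and $\mathcal Y(\mathbf x)$ is nonempty and bounded for every $\mathbf x\in\mathcal X$.
- **A2:** $\mathbf a\ge\mathbf 0$, $\mathbf d\ge\mathbf 0$ and $z^*>0$.
- **A3:** $\mathbf d=\alpha\mathbf c$ for some $\alpha>0$.

Assumptions A1 and A2 are among the standing assumptions of Clemente and Prokopyev, and A3 is their symmetric case. All of our hard instances are *zero-sum*: $\mathbf a=\mathbf 0$ and $\mathbf d=\mathbf c$.

**The remainder of the paper.** Section 2 reviews earlier work. Section 3 gives the definitions and a counterexample. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 concludes. The proofs are in the appendices. Table 1 summarizes the results on polynomial time.

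| Error $\delta$ | Exact neighborhood | Follower | Global ratio in polynomial time |
|---|---|---|---|
| $O(1/h)$ | any that can be listed efficiently | any | $(1+\varepsilon)/(1-\delta)$ (Corollary 1) |
| $\omega(1/n)$ | 2-flip | $m_2=1$ | not even $2^n$, under rETH (Theorem 3) |
| $n^{-1+\eta}$ | 1-flip | $m_2=1$ | not even $2^n$, unless NP = RP (Theorem 3) |
| $h^{-1+\eta}$ | 2-flip | binary | not even $2^n$, unless NP = RP (Theorem 4) |
| $n^{-1+\eta}$ | rewriting one short block | binary | not even $2^n$, unless NP = RP (Theorem 4) |

Table 1: In every row, $\mathcal A$ runs in polynomial time, and $\varepsilon$ and $\eta$ are fixed.

## 2 Literature review

**Exact neighborhoods in the single-level setting.** Optimization and augmentation are polynomially equivalent for 0-1 programs (Schulz et al. 1995). Orlin et al. (2004) proved that a problem has a fully polynomial-time approximation scheme (FPTAS) if and only if searching an exact neighborhood has one. This is the closest predecessor of our positive result. Our analysis also borrows the penalty on step length used in geometric scaling (Schulz and Weismantel 2002).

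**Inexact followers in the bilevel setting.** Zare et al. (2020) and Shi et al. (2023) study followers that use heuristics or locally optimal responses. As in Clemente and Prokopyev (2026), our follower is rational, and $\mathcal A$ only estimates its response.

**Optimization with erroneous values.** In convex minimization, additive errors of order $\varepsilon/n$ can be tolerated (Belloni et al. 2015). Oracle lower bounds were given by Singer and Vondrák (2015) and by Risteski and Li (2016), who locate the threshold up to logarithmic factors. Hassidim and Singer (2017) show that constant adversarial relative error defeats submodular maximization, even for affine functions. Our oracle bound uses the same general method of hiding a random structure below the error level.

Dobzinski and Vondrák (2012) converted oracle lower bounds for submodular maximization into computational ones by encoding a Unique-SAT witness with a list-decodable code; see also Kumar and Sivakumar (1999). We adopt this idea. Our setting adds three requirements. The inexact follower must return a *feasible solution* without knowing the witness. Exactness must hold for costs on *all* follower's variables, including auxiliary ones. Finally, the code must work at every error level $\omega(1/n)$, without a logarithmic loss.

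## 3 Optimality criteria

### 3.1 Exact follower: exact neighborhoods

A *neighborhood function* assigns to each $\mathbf x\in\mathcal X$ a set $N(\mathbf x)\subseteq\mathcal X$ containing $\mathbf x$. The *$k$-flip* neighborhood consists of the feasible decisions within Hamming distance $k$. A decision $\mathbf x$ is *locally optimal* if it minimizes $z$ over $N(\mathbf x)$. We transfer the single-level definition of exactness as follows.

**Definition 1.** Fix $\mathcal X$ and the follower's problem. The neighborhood $N$ is *exact* if, whenever $(\mathbf a,\mathbf d)$ is replaced by any nonnegative pair $(\mathbf a',\mathbf d')$, every locally optimal decision is globally optimal. It is *strongly exact* if this holds for pairs of arbitrary sign. ■

The replacement costs need not satisfy A3. Our algorithm uses the definition only for $\mathbf a'\ge\mathbf a$ and $\mathbf d'=\mathbf d$, whereas our hard instances satisfy it in full.

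### 3.2 Inexact follower

A *$\delta$-approximation algorithm* $\mathcal A$ deterministically returns $\mathbf y^{\mathcal A}(\mathbf x)\in\mathcal Y(\mathbf x)$ with $\mathbf c^\top\mathbf y^{\mathcal A}(\mathbf x)\ge(1-\delta)\mathbf c^\top\mathbf y^*(\mathbf x)$. Put $z^{\mathcal A}(\mathbf x):=\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y^{\mathcal A}(\mathbf x)$. By A2 and A3,

$$(1-\delta)z(\mathbf x)\le z^{\mathcal A}(\mathbf x)\le z(\mathbf x).\tag{1}$$

The method $(\varepsilon,\mathcal A)$-LSA rounds each cost up to a multiple of a scaling factor. It moves only to neighbors that strictly improve the rounded objective, evaluated at $\mathbf y^{\mathcal A}$.

**Proposition 1.** *Let $k\ge1$, $\delta\in(0,1)$ and $\rho\ge1$. There are a zero-sum instance with $n=k+1$ and a single, continuous follower's variable, a $\delta$-approximation algorithm $\mathcal A$, and a starting point with the following property. The $k$-flip neighborhood is exact, but for every $\varepsilon>0$, the output of $(\varepsilon,\mathcal A)$-LSA is not $\rho$-approximate.*

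Thus, a more accurate follower alone does not give that method a global guarantee.

## 4 Finding an approximate global optimal solution

### 4.1 Regularized local search with lookahead

Exactness provides an improving neighbor, but the improvement may be too small to detect. A penalty on $|\mathbf x|$ makes it quantitative.

**Lemma 1.** *Let $N$ be exact and $\mu>0$. If $z(\mathbf x)>z^*+2\mu h$, then some $\mathbf x'\in N(\mathbf x)$ satisfies*

$$z(\mathbf x')+\mu|\mathbf x'|<z(\mathbf x)+\mu|\mathbf x|-\mu.$$

Algorithm 1 combines enough of these steps to outweigh the follower's error. Here $N^r(\mathbf x)$ denotes the decisions reachable from $\mathbf x$ in at most $r$ moves, with $N^0(\mathbf x)=\{\mathbf x\}$.

**Algorithm 1 – regularized local search with lookahead**

1. Set $\mathbf x\leftarrow\mathbf x^0$ and $r\leftarrow\max\{1,\lceil36\delta h/\varepsilon\rceil\}$.
2. Set $K\leftarrow z^{\mathcal A}(\mathbf x)$ and $\mu\leftarrow\varepsilon K/(8h)$. Define $\Psi(\mathbf u):=z^{\mathcal A}(\mathbf u)+\mu|\mathbf u|$.
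3. While some $\mathbf u\in N^r(\mathbf x)$ has $\Psi(\mathbf u)<\Psi(\mathbf x)-r\mu/2$, set $\mathbf x\leftarrow\mathbf u$.
4. Replace $\mathbf x$ by a minimizer of $z^{\mathcal A}$ over $N^{r-1}(\mathbf x)$.
5. If $z^{\mathcal A}(\mathbf x)\ge K/2$, return $\mathbf x$. Otherwise, go to step 2.

### 4.2 Runtime and performance guarantees

Write $K_0:=z(\mathbf x^0)$ for the value of the given starting point $\mathbf x^0\in\mathcal X$.

**Theorem 1.** *Let $N$ be exact, $\varepsilon\in(0,1]$, and let $\mathcal A$ be a $\delta$-approximation algorithm with $\delta\le1/2$. Algorithm 1 returns a $\frac{1+\varepsilon}{1-\delta}$-approximate decision after $O(h\varepsilon^{-1}\log(2K_0/z^*))$ searches of sets $N^r(\mathbf x)$ or $N^{r-1}(\mathbf x)$.*

The logarithm is polynomial in the input size, and $r$ is constant when $\delta h/\varepsilon$ is bounded. Hence:

**Corollary 1.** *Assume also that $\mathcal A$ runs in polynomial time and that $N(\mathbf x)$ can be listed in polynomial time. If $\delta=O(1/h)$, in particular if $\delta=O(1/n)$, then Algorithm 1 runs in polynomial time for every fixed $\varepsilon$.*

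Taking $\delta=\varepsilon/(36h)$ gives $r=1$. For such neighborhoods, an FPTAS for the follower therefore gives an FPTAS for the leader.

## 5 Limits on the follower's error

### 5.1 Hidden bundles

Let $k\in\{1,2\}$, and let $\mathcal B$ be a family of $D$ disjoint $k$-element subsets of $\{1,\dots,n\}$, called *bundles*. A decision is *clean* if it is a union of bundles. For $\lambda>0$, define

$$\varphi(\mathbf x):=\begin{cases}\lambda+D-s&\text{if }\mathbf x\text{ is a union of }s\ge0\text{ bundles},\\ \lambda+D+|\mathbf x|/n&\text{otherwise}.\end{cases}\tag{2}$$

This will be the follower's value function. Its minimum is $\lambda$.

An element $i\in\mathbf x$ is *stray* if it belongs to no bundle contained in $\mathbf x$. Let $\mathbf e(\mathbf x)$ be the indicator vector of the stray elements. A single stray element erases all progress in (2), but removing it always helps. This is what preserves exactness.

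**Lemma 2.** *For all $\boldsymbol\beta,\boldsymbol\gamma\in\mathbb R^n_+$ and $\theta\ge0$, every $k$-flip local minimizer of $\boldsymbol\beta^\top\mathbf x+\boldsymbol\gamma^\top\mathbf e(\mathbf x)+\theta\varphi(\mathbf x)$ on $\{0,1\}^n$ is a global minimizer.*

Fix an integer $t$ with $1\le t\le D$, and put $\tau:=\lambda+D-t$. Call $\mathbf x$ *revealing* if it is a union of at least $t$ bundles. Every non-revealing $\mathbf x$ satisfies

$$\tau+1\le\varphi(\mathbf x)\le\lambda+D+1,\qquad\text{and hence}\qquad\tau\ge\Big(1-\frac{t+1}{\lambda+D+1}\Big)\varphi(\mathbf x).\tag{3}$$

An inexact follower may therefore report the same value $\tau$ at all such decisions.

### 5.2 The follower as an oracle

In the oracle model, an algorithm knows $\mathcal X,\mathbf a,\mathbf c,\mathbf d,\varepsilon$ and $\delta$. It accesses the follower's constraints only by requesting $\mathbf y^{\mathcal A}(\mathbf x)$ at decisions $\mathbf x\in\mathcal X$ of its choice.

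**Theorem 2.** *Let $\varepsilon\in(0,1]$ be rational, $0<\delta\le\varepsilon/2$, and $\kappa:=\delta n/\varepsilon\ge160$. Consider finding a $\frac{1+\varepsilon}{1-\delta}$-approximate decision when $\mathcal X=\{0,1\}^n$ and the 2-flip neighborhood is exact.*

*(a) Algorithm 1 uses at most $(\varepsilon/\delta)^{74\kappa}\cdot O(n\varepsilon^{-1}\log(2K_0/z^*))$ calls to $\mathcal A$.*

*(b) Every randomized algorithm with success probability at least $1/2$ needs at least $(\varepsilon/\delta)^{\kappa/80}$ calls in the worst case. This holds for zero-sum instances with $\max z/z^*\le17$ whose follower solves a one-variable linear program with exponentially many constraints.*

Since $\varepsilon/\delta=n/\kappa\ge2$, the lower bound is superpolynomial in $n$ whenever $\kappa\to\infty$. This remains true if the algorithm may also search 2-flip neighborhoods using the inexact response, since each search can be simulated by $O(n^2)$ calls.

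### 5.3 An explicitly given follower

The hypothesis rETH asserts that, for some $c_0>0$, no bounded-error randomized algorithm solves 3-SAT with $\ell$ variables in time $O(2^{c_0\ell})$. It is the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

We call a family of instances *inapproximable* if no randomized polynomial-time algorithm finds, on each of its instances, a $2^n$-approximate decision with probability at least $1/2$. Membership in the family is a promise.

**Theorem 3.** *In each case below, there is a family of zero-sum instances of size polynomial in $n$, with $\mathcal X=\{0,1\}^n$ and $m_2=1$, whose followers admit a single polynomial-time $\delta(n)$-approximation algorithm.*

*(a) Let $\delta(n)\in(0,1)$ satisfy $n\delta(n)\to\infty$. Then the 2-flip neighborhood is exact on the family, and the family is inapproximable under rETH.*

*(b) Let $\delta(n)=n^{-1+\eta}$ for a fixed $\eta\in(0,1)$. Then the 1-flip neighborhood is exact on the family, and the family is inapproximable unless NP = RP.*

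Under rETH, Corollary 1 and part (a) give a sharp transition. The attainable ratio is arbitrarily close to $1/(1-\delta)$ while $n\delta$ is bounded. It exceeds $2^n$ once $n\delta$ tends to infinity, however slowly.

**Remark 1.** The followers in part (b) admit a polynomial-time approximation scheme. For a fixed target error, either $\delta(n)$ meets the target or the instance has bounded size. Thus, unless NP = RP, the FPTAS mentioned after Corollary 1 cannot be weakened to a scheme that is polynomial only for fixed error. ■

### 5.4 Extension to a pure binary follower

The function (2) exploits both a continuous variable and the nonnegativity of costs in Definition 1. Neither is responsible for the exponent of the threshold.

**Theorem 4.** *Fix $\eta\in(0,1)$. In each case below, there is a family of zero-sum instances with $m_2=0$, of size polynomial in $n$, that is inapproximable unless NP = RP.*

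*(a) Here $\mathcal X=\{\mathbf x\in\{0,1\}^n:|\mathbf x|\le h\}$, the response $\mathbf y^*(\mathbf x)$ is affine in $\mathbf x$, and the 2-flip neighborhood is strongly exact. The followers admit a polynomial-time $h^{-1+\eta}$-approximation algorithm.*

*(b) Here $\mathcal X=\{0,1\}^n$, and the coordinates are partitioned into blocks of length $O(\log n)$. The polynomial-size neighborhood that rewrites one block is strongly exact. The followers admit a polynomial-time $n^{-1+\eta}$-approximation algorithm.*

## 6 Conclusion and further research directions

In symmetric bilevel programs, an exact neighborhood yields a global guarantee with an inexact follower if the search looks about $\delta n/\varepsilon$ steps ahead. For 2-flips, the resulting exponential cost is necessary in the oracle model. Under rETH, polynomial time ends at error of order $1/n$ for explicit instances as well.

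Two questions remain. First, our explicit followers encode Boolean circuits. Followers with down-closed feasible sets, as in knapsack or clique interdiction, may tolerate larger errors. Second, for binary followers and a constant flip radius, we determine the exponent of the threshold in terms of $h$ only. Its value in terms of $n$ is not settled here.

## A Proofs for Sections 3 and 4

### A.1 Proof of Proposition 1

By decreasing $\delta$, we may assume that it is rational. Choose a rational $\lambda$ with $0<\lambda<\min\{1-\delta,1/\rho\}$. Let $\mathcal X=\{0,1\}^n$. The follower maximizes $v\ge0$ subject to

$$v\le1-\delta+\delta|\mathbf x|/n,\qquad v\le\lambda+|\mathbf x|.$$

The optimum $v^*(\mathbf x)$ equals $\lambda$ at $\mathbf 0$ and $1-\delta+\delta|\mathbf x|/n$ elsewhere. It is strictly increasing in $|\mathbf x|$. For $\mathbf a'\ge\mathbf 0$ and $d'>0$, the only local optimum is therefore $\mathbf 0$, which is global. For $d'=0$, the objective is linear on the cube. Hence the neighborhood is exact.

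Let $\mathcal A$ return $\min\{v^*(\mathbf x),1-\delta\}$. This is a $\delta$-approximation because $v^*\le1$. Start at $\mathbf 1$. All of its neighbors are nonzero, so they all receive the response $1-\delta$. Rounding preserves $\mathbf a=\mathbf 0$, so no neighbor improves the rounded objective. The method returns $\mathbf 1$, whose ratio is $1/\lambda>\rho$. ■

### A.2 Proof of Lemma 1

Replace $\mathbf a$ by $\mathbf a+2\mu(\mathbf 1-\mathbf x)\ge\mathbf 0$. The new objective at $\mathbf u$ is $z(\mathbf u)+2\mu|\mathbf u\setminus\mathbf x|$. It equals $z(\mathbf x)$ at $\mathbf x$ and is at most $z^*+2\mu h$ at an optimum of $z$. Thus $\mathbf x$ is not globally optimal for it.

By exactness, some $\mathbf x'\in N(\mathbf x)$ satisfies

$$z(\mathbf x')+2\mu|\mathbf x'\setminus\mathbf x|<z(\mathbf x).$$

Since $\mathbf x'\ne\mathbf x$, we have $2|\mathbf x'\setminus\mathbf x|=|\mathbf x'|-|\mathbf x|+\|\mathbf x'-\mathbf x\|_1\ge|\mathbf x'|-|\mathbf x|+1$. The claim follows. ■

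### A.3 Proof of Theorem 1

Call one execution of steps 2–5 a *phase*. At its start, $\Psi(\mathbf x)\le K+\mu h\le9K/8$. The function $\Psi$ is positive, and every move in step 3 lowers it by more than $r\mu/2$. A phase therefore makes at most $18h/(r\varepsilon)$ such moves.

The value $K$ at least halves between phases, and (1) gives $K\ge z^*/2$. Hence there are at most $2+\log_2(K_0/z^*)$ phases. This proves the bound on the number of searches.

Consider the last phase, and let $\bar{\mathbf x}$ be the decision at which step 3 stops. By (1) and $z^{\mathcal A}(\bar{\mathbf x})\le\Psi(\bar{\mathbf x})\le9K/8$,

$$z(\bar{\mathbf x})-z^{\mathcal A}(\bar{\mathbf x})\le\frac{\delta}{1-\delta}z^{\mathcal A}(\bar{\mathbf x})\le\frac{9\delta K}{4}\le\frac{r\mu}{2}.$$

Suppose that $z>z^*+2\mu h$ throughout $N^{r-1}(\bar{\mathbf x})$. Applying Lemma 1 successively $r$ times gives $\mathbf u\in N^r(\bar{\mathbf x})$ with

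$$\Psi(\mathbf u)\le z(\mathbf u)+\mu|\mathbf u|<z(\bar{\mathbf x})+\mu|\bar{\mathbf x}|-r\mu\le\Psi(\bar{\mathbf x})-r\mu/2.$$

This contradicts the termination of step 3. So some decision in $N^{r-1}(\bar{\mathbf x})$ has $z\le z^*+2\mu h$. By (1) and steps 4 and 5, the output $\mathbf x$ satisfies

$$z^{\mathcal A}(\mathbf x)\le z^*+\frac{\varepsilon K}{4}\le z^*+\frac\varepsilon2z^{\mathcal A}(\mathbf x).$$

Thus $z^{\mathcal A}(\mathbf x)\le z^*/(1-\varepsilon/2)\le(1+\varepsilon)z^*$. Applying (1) once more completes the proof. ■

## B Proofs for Section 5

### B.1 Proof of Lemma 2

Partition the coordinates into the bundles and the remaining singletons. If $\theta=0$, the objective is a sum of functions of single parts. Each part can be rewritten in one move, so every local minimizer is global.

Let $\theta>0$, and suppose that $\mathbf x$ is not clean. Remove a stray element. The bundles contained in $\mathbf x$ do not change, so no coordinate of $\mathbf x$ or $\mathbf e(\mathbf x)$ increases. By (2), $\varphi$ strictly decreases. Hence all local minimizers, including the global ones, are clean.

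On clean decisions, the objective is a constant plus $\sum_B\big(\sum_{i\in B}\beta_i-\theta\big)$, where $B$ ranges over the selected bundles. One move can add or remove any bundle. A local minimizer is therefore optimal among clean decisions, and hence globally. ■

### B.2 Proof of Theorem 2

**Upper bound.** Take $h=n$, so that $36\kappa\le r\le37\kappa$. The set $N^r(\mathbf x)$ lies in a Hamming ball of radius $2r$. If $2r\le n$, this ball has at most $(en/(2r))^{2r}\le(\varepsilon/\delta)^{74\kappa}$ points. Otherwise, it has $2^n\le2^{74\kappa}\le(\varepsilon/\delta)^{74\kappa}$ points. Part (a) follows from Theorem 1.

**The instances.** Since $n\ge2\kappa\ge320$, we have $D:=\lfloor n/4\rfloor\ge n/5$. Put

$$\lambda:=\frac{D}{8\varepsilon},\qquad t:=\lfloor\delta\lambda\rfloor-1.$$

Then

$$2\le\frac{\kappa}{80}\le\frac{\kappa}{40}-2\le t\le\frac{\delta D}{8\varepsilon}\le\frac D{16}.$$

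Choose a family $\mathcal B$ of $D$ disjoint pairs uniformly at random, and define $\varphi$ by (2). The follower maximizes $v\ge0$ subject to

$$v\le\varphi(\mathbf u)+n\|\mathbf x-\mathbf u\|_1\qquad\text{for all }\mathbf u\in\{0,1\}^n.$$

For fixed $\mathbf u$, this constraint is linear in the binary vector $\mathbf x$. Values of $\varphi$ differ by at most $D+1\le n$, so the optimum is $\varphi(\mathbf x)$.

Lemma 2 gives exactness. Moreover, $z^*=\lambda$ and $\max z/z^*\le1+8\varepsilon(D+1)/D\le17$.

Let $\mathcal A$ return $\varphi(\mathbf x)$ at revealing decisions and $\tau$ elsewhere. Since $t+1\le\delta\lambda$, it is a $\delta$-approximation algorithm by (3). A non-revealing decision has ratio greater than

$$\frac\tau\lambda\ge1+4\varepsilon>(1+\varepsilon)^2\ge\frac{1+\varepsilon}{1-\delta}.$$

A successful algorithm must therefore output a revealing decision.

**Lower bound.** A revealing decision has size $2s$ with $t\le s\le D$. By symmetry, a fixed set of this size is revealing with probability $\binom Ds/\binom n{2s}$. Since $n\ge4D$, we have $\binom n{2s}\ge\binom{2D}s^2$. The probability is thus at most

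$$\binom{2D}{s}^{-1}\le\binom{2D}{t}^{-1}\le\Big(\frac t{2D}\Big)^t\le\Big(\frac{\delta}{16\varepsilon}\Big)^{\kappa/80}=:p.$$

Consider an algorithm that makes at most $Q$ calls, and fix its random bits. Simulate up to $Q$ calls, answering $\tau$ every time. The queries and the output form at most $Q+1$ decisions, all independent of $\mathcal B$. If none is revealing, the true execution coincides with the simulation and fails.

Averaged over $\mathcal B$ and the random bits, the success probability is at most $(Q+1)p$. Hence $Q\ge1/(2p)-1\ge(\varepsilon/\delta)^{\kappa/80}$, where the last step uses $\kappa/80\ge2$. ■

### B.3 Common tools for Theorems 3 and 4

**Isolation.** We use the following result of Valiant and Vazirani (1986). Given a satisfiable formula on $\ell$ variables, one can efficiently add $O(\ell)$ random affine equations over $\mathbb F_2$ so that exactly one satisfying assignment remains with probability $\Omega(1/\ell)$. For a 3-CNF formula without repeated clauses, the result is a circuit $\psi$ with the same $\ell$ inputs and size $O(\ell^3)$.

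Our families are built from such circuits with a unique satisfying assignment $w^*$. In all of them, $\ell\le n$.

**Decoders.** Each construction specifies a polynomial-time relation "$\mathbf x$ *reveals* $w$". It also provides a *decoder*: a deterministic algorithm that, given $\mathbf x\in\mathcal X$, outputs in time polynomial in $n$ a list containing every $w$ revealed by $\mathbf x$. The circuit $\psi$ and the decoder's data are included in the input.

We can decide whether $\mathbf x$ reveals $w^*$ without knowing $w^*$. Run the decoder, and check whether some listed $w$ both satisfies $\psi$ and is revealed by $\mathbf x$. A positive answer also produces $w^*$. Let $T$ be a polynomial-size circuit for this test, obtained by the standard simulation of algorithms by circuits.

**The switch.** We write circuits as linear constraints, with one binary variable per gate. A NOT gate is $g=1-g_1$. An AND gate is $g\le g_1$, $g\le g_2$, $g\ge g_1+g_2-1$. The inputs determine all gate variables.

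The *switch* consists of binary follower's variables $\sigma$ and $w\in\{0,1\}^\ell$, the AND gates $\hat x_j=\sigma x_j$, the gates of $\psi(w)$ and $T(\hat{\mathbf x})$, and the constraints

$$\psi(w)+\sigma\ge1,\qquad T(\hat{\mathbf x})+\sigma\le1.$$

It has two properties.

- **S1:** There is exactly one solution with $\sigma=0$. It has $w=w^*$ and $\hat{\mathbf x}=\mathbf 0$, so none of its coordinates depends on $\mathbf x$.
- **S2:** A solution with $\sigma=1$ exists if and only if $\mathbf x$ does not reveal $w^*$. In that case, one is obtained by setting $w=0$ and evaluating the gates.

**The reduction.** Each construction succeeds with probability at least $1/2$ when $\psi$ is uniquely satisfiable. It then produces an instance in the family with

$$z^*=2^{-n},\qquad z(\mathbf x)>1\ \text{ unless }\mathbf x\text{ reveals }w^*.\tag{4}$$

Every $2^n$-approximate decision of this instance reveals $w^*$.

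Suppose that a randomized polynomial-time algorithm finds such decisions on the family. Given a 3-CNF formula, apply isolation, build the instance, run the algorithm and decode its output. Stop each procedure at its time bound, since the instance may lie outside the family. Accept only if a listed assignment satisfies the formula.

Unsatisfiable formulas are never accepted, and satisfiable ones are accepted with probability $\Omega(1/\ell)$. With $O(\ell)$ repetitions, this decides 3-SAT with one-sided error in time polynomial in $n$.

### B.4 Proof of Theorem 3

We encode each $w\in\{0,1\}^\ell$ as a family $\mathcal B(w)$ of at most $D$ disjoint bundles. A decision *reveals* $w$ if it is a union of at least $t$ bundles of $\mathcal B(w)$. Both encodings use a standard property of random linear codes; compare Guruswami (2003).

**Lemma 3.** *Let $q=2^b$, and choose $g_i\in\mathbb F_2^\ell$, $i\in\mathbb F_q$, independently and uniformly. With probability at least $1-4^{-\ell}$, every system prescribing $\langle g_i,w\rangle$ at $2\ell$ distinct indices has fewer than $4q^2$ solutions.*

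*Proof.* Put $j=2b+2$. If the property fails, then there are $2\ell$ indices and $j$ linearly independent vectors orthogonal to all the corresponding $g_i$. There are at most $q^{2\ell}2^{j\ell}$ choices of indices and vectors. For each choice, orthogonality has probability $2^{-2\ell j}$. The union bound gives $2^{\ell(2b-j)}=4^{-\ell}$. ■

**Singletons, for part (b).** Let $q$ be the least power of two with $(2q)^\eta\ge4\ell+2$. Index the leader's variables by $\mathbb F_q\times\mathbb F_2$, and put

$$n=2q,\qquad k=1,\qquad D=q,\qquad t=2\ell\le D.$$

The bundles of $w$ are the singletons $\{(i,\langle g_i,w\rangle)\}$. A decision revealing $w$ specifies at least $2\ell$ linear equations in $w$, at distinct indices. When Lemma 3 applies, Gaussian elimination lists all solutions in polynomial time. This is the decoder. Also,

$$\frac{t+1}{D}=\frac{4\ell+2}{n}\le\delta(n).$$

**Pairs, for part (a).** Let $\ell=tb$ and $q=2^b$, where $b\ge2$. Put $n=3q$, $k=2$ and $D=q/4$. We admit all parameters satisfying

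$$(2\ell)^t\le q,\qquad 12(t+1)\le n\delta(n).\tag{5}$$

These conditions imply $t\le D$ and $(t+1)/D\le\delta(n)$.

The ground set consists of *left* elements $\mathbb F_q\times\mathbb F_2$ and *right* elements $\mathbb F_q$. Read $w$ as the coefficient list of a polynomial $\pi_w$ over $\mathbb F_q$ of degree less than $t$. Choose independent uniform offsets $\xi_i\in\mathbb F_q$. Scan the pairs

$$\{(i,\langle g_i,w\rangle),\ \pi_w(i)+\xi_i\},\qquad i\in\mathbb F_q,$$

in a fixed order. Keep a pair if it is disjoint from those already kept, and stop if $D$ pairs have been kept. The result is $\mathcal B(w)$.

For $w=w^*$, the $q$ right elements are independent and uniform. The probability that they all lie in some set of size $q/4$ is at most $2^q4^{-q}\le1/16$. Thus, with probability at least $1/2$, Lemma 3 applies and $|\mathcal B(w^*)|=D$.

To decode, suppose that $\mathbf x$ is a union of $s\ge t$ bundles of $\mathcal B(w)$. It has $s$ right elements and $s$ left elements, the latter with distinct first coordinates.

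- If $s\ge2\ell$, solve the linear equations specified by the left elements, as for singletons.
- If $s<2\ell$, select $t$ left elements and try all assignments of right elements of $\mathbf x$ as their partners. Each assignment determines one candidate polynomial by interpolation, and the correct assignment gives $\pi_w$. By (5), there are at most $(2\ell)^t\le q$ assignments.

The decoder runs in time polynomial in $n$, with an exponent independent of $t$.

In both cases, the family includes only choices for which Lemma 3 applies and $|\mathcal B(w^*)|=D$.

**The follower.** Set $\lambda=2^{-n}$ and $\tau=\lambda+D-t$. To the switch, add a circuit that computes from $w$ the matrix $P$, where $P_{ij}=1$ if and only if $\{i,j\}\in\mathcal B(w)$. Singletons are recorded on the diagonal. Each row of $P$ contains at most one 1.

Next, add the AND gates $p_{ij}=P_{ij}x_j$ and binary variables $e_i$ with

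$$e_i\le x_i,\qquad e_i\le1-\sum_jp_{ij},\qquad e_i\ge x_i-\sum_jp_{ij}.$$

These constraints force $e_i=1$ exactly when $i$ is stray with respect to $\mathcal B(w)$. The follower maximizes a continuous variable $v\ge0$ subject to

$$\begin{aligned}v&\le\lambda+D+|\mathbf x|/n,\\ v&\le\lambda+D-|\mathbf x|/k+(n+1)\Big(\sigma+\sum_ie_i\Big),\\ v&\le\tau+(n+1)(1-\sigma).\end{aligned}$$

The leader minimizes $v$. The instance is constructed in time polynomial in $n$, again with an exponent independent of $t$.

**The rational response.** Let $\varphi$ and $\mathbf e(\mathbf x)$ refer to $\mathcal B(w^*)$.

If $\sigma=0$, then $w=w^*$, and the third bound is redundant. The second bound is the smallest when $\mathbf x$ is clean, and the first is the smallest otherwise. The best value is therefore $\varphi(\mathbf x)$.

If $\sigma=1$, the best value is $\tau$. By S2, this option exists only when $\mathbf x$ does not reveal $w^*$. In that case, $\varphi(\mathbf x)\ge\tau+1$ by (3).

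Hence the rational response is unique, with $\sigma=0$ and $v=\varphi(\mathbf x)$. Assumptions A1–A3 hold, and (4) follows from (3) and $\tau>0$.

**Exactness.** By S1, every coordinate of $\mathbf y^*(\mathbf x)$ is a constant or one of the functions $x_j$, $e_i(\mathbf x)$ and $\varphi(\mathbf x)$. For all nonnegative $(\mathbf a',\mathbf d')$, the leader's objective thus has the form in Lemma 2, up to a constant. The $k$-flip neighborhood is exact.

**The inexact follower.** Algorithm $\mathcal A$ runs the test that defines $T$. If $\mathbf x$ reveals $w^*$, the test finds $w^*$, and $\mathcal A$ returns the rational response. Otherwise, it sets $\sigma=1$, $w=0$ and $v=\tau$, and computes the remaining variables, all of which are determined. This solution is feasible by S2. By (3), its relative error is at most $(t+1)/D\le\delta(n)$.

**Inapproximability.** In part (b), $n$ is polynomial in $\ell$. The reduction of Appendix B.3 would therefore imply NP = RP.

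In part (a), that reduction would decide 3-SAT in time $O(n^C)$, for a constant $C$ independent of $t$. Fix an integer $t>C/c_0$. Pad the formula with fewer than $t$ variables, forced to zero, so that $t$ divides $\ell$. Then $n=3\cdot2^{\ell/t}$. Both conditions in (5) hold for all sufficiently large $\ell$, because $t$ is fixed and $n\delta(n)\to\infty$. The running time is $O(2^{C\ell/t})=O(2^{c_0\ell})$, contradicting rETH. ■

### B.5 Proof of Theorem 4

**The code.** We use the code of Parvaresh and Vardy (2005), and include their decoding argument in the form we need.

Fix an integer $M\ge5$ with $3/(M-1)<\eta$. Let $\omega$ be the least power of two that is at least $\max\{\ell,M\}$. Put

$$q=\omega^{M-1},\qquad t=M\omega\ell\le\omega^3\le q.$$

The reduction finds an irreducible polynomial $E\in\mathbb F_q[X]$ of degree $\ell$ by random sampling and testing. Let $\pi_w$ be the polynomial of degree less than $\ell$ whose coefficients are the bits of $w$. Define

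$$\pi_{w,j}:=\pi_w^{\omega^j}\bmod E,\qquad C_w(i):=(\pi_{w,0}(i),\dots,\pi_{w,M-1}(i)),\qquad R(w):=\{(i,C_w(i)):i\in\mathbb F_q\}.$$

**Lemma 4.** *Given $S\subseteq\mathbb F_q\times\mathbb F_q^M$ with $|S|\le q$, one can list all $w$ with $|S\cap R(w)|\ge t$ in deterministic time polynomial in $q$.*

*Proof.* Since $\omega^M>q$, linear algebra gives a nonzero $W\in\mathbb F_q[Y_0,\dots,Y_{M-1}]$, with all individual degrees below $\omega$, that vanishes on the second component of every element of $S$.

If $|S\cap R(w)|\ge t$, then $W(\pi_{w,0},\dots,\pi_{w,M-1})$ has degree less than $t$ and at least $t$ roots. It is therefore zero. Reducing modulo $E$ shows that $\pi_w$ is a root, in the field $\mathbb F_q[X]/(E)$, of

$$W(Z,Z^\omega,\dots,Z^{\omega^{M-1}}).$$

This polynomial is nonzero, because distinct monomials of $W$ give distinct powers of $Z$. Its degree is less than $\omega^M\le q^2$. Over an explicitly given finite field of characteristic two, all roots of a polynomial can be found deterministically in time polynomial in its degree and the logarithm of the field size (Berlekamp 1970). It remains to check which roots have the form $\pi_w$ with $|S\cap R(w)|\ge t$. ■

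**The leader.** A decision encodes a set $S(\mathbf x)\subseteq\mathbb F_q\times\mathbb F_q^M$ of size at most $q$.

- In part (a), let $n=q^{M+1}$ and $h=q$, and let $\mathbf x$ be the indicator vector of $S(\mathbf x)$.
- In part (b), let $\mathbf x$ consist of $q$ blocks $\mathbf x^i\in\mathbb F_q^M$, each written in binary. Thus $n=qM\log_2q$. Put $S(\mathbf x)=\{(i,\mathbf x^i):i\in\mathbb F_q\}$.

A decision *reveals* $w$ if $|S(\mathbf x)\cap R(w)|\ge t$. Lemma 4 provides the decoder.

**The follower.** Start with the switch and a binary variable $y_0$ fixed to 1.

In part (a), add a circuit computing from $w$ the indicator vector $P$ of $R(w)$. For every ground element $j$, add a binary variable $y_j$ with

$$y_j\le P_j,\qquad y_j\le1-x_j,\qquad y_j\le1-\sigma.$$

In part (b), for each block $i$, add a circuit with inputs $w$ and $\mathbf x^i$ whose output $P_i$ is 1 exactly when $\mathbf x^i\ne C_w(i)$. Add a binary variable $y_i$ with $y_i\le P_i$ and $y_i\le1-\sigma$.

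In either case, let $Y$ be the sum of these new variables $y_j$ or $y_i$, and let $\lambda=2^{-n}$. The follower maximizes, and the leader minimizes,

$$\lambda y_0+(q-t)\sigma+Y.$$

With $\sigma=0$, the best value is $\lambda+q-|S(\mathbf x)\cap R(w^*)|$. With $\sigma=1$, it is $\lambda+q-t$. By S2, the latter option is strictly worse for the follower whenever it is feasible. The rational response is thus unique, and

$$z(\mathbf x)=\lambda+q-|S(\mathbf x)\cap R(w^*)|.$$

Some feasible decision has $S(\mathbf x)=R(w^*)$, so (4) and A1–A3 hold.

As in Appendix B.4, $\mathcal A$ returns the rational response when $\mathbf x$ reveals $w^*$, and uses $\sigma=1$ otherwise. Its relative error is at most

$$t/q\le q^{-1+3/(M-1)}.$$

This is at most $h^{-1+\eta}$ in part (a). In part (b), it is at most $n^{-1+\eta}$ for all sufficiently large $\ell$, and we restrict the family to those values.

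**Strong exactness.** In part (a), S1 shows that each coordinate of $\mathbf y^*(\mathbf x)$ is constant or equal to $1-x_j$. The leader's objective is therefore affine for costs of any sign. At a 2-flip local optimum, no selected element has a positive coefficient, and no unselected element is cheaper than a selected one. If $|\mathbf x|<h$, then no unselected element has a negative coefficient either. These conditions imply global optimality under the budget constraint.

In part (b), each coordinate of $\mathbf y^*(\mathbf x)$ depends on at most one block. For costs of any sign, the leader's objective is a sum of functions of single blocks. A decision that no rewriting of one block improves is thus globally optimal. This neighborhood has at most $q^{M+1}$ elements.

In both parts, $n$ is polynomial in $\ell$. The reduction of Appendix B.3 shows that the families are inapproximable unless NP = RP. ■
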